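# A Trichotomy for Scalable Causal Imitation Learning

Claude

*Autonomous unpublished manuscript*

**Keywords:** Causality, Imitation Learning, Unobserved Confounders, Computational Complexity

## Abstract

Graphical criteria tell us whether an expert can be imitated despite unobserved confounders. They do not tell us whether this can be done efficiently over a long horizon. Tagor, Li and Bareinboim (2026) obtain tractable adjustment by assuming that confounding is confined to a fixed window, and they leave long-range latent dependence open. We settle this question for time-homogeneous diagrams that have a persistent state and whose unbounded confounded components share sources. A polynomial-time graphical test places each such diagram in one of three classes. In the first, an offline algorithm matches the expert in polynomial time, with no assumption on the size or mixing of the latent variables. This class includes diagrams on which every sliding-window policy fails. In the second, the expert is imitable in principle, but imitation is as hard as learning parity with noise, even with interaction, rewards and expert queries. In the third, there are models in which no policy comes close to the expert. Under the noisy parity assumption, our algorithm therefore works on every diagram of this kind on which any efficient learner works.

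## 1 Introduction

Causal imitation learning asks when demonstrations suffice to match an expert whose actions, observations and reward share hidden causes. Zhang et al. (2020) answered this for a single decision. Kumor et al. (2021) answered it for sequences of decisions with the sequential $\pi$-backdoor criterion. The policies these results provide may condition on the whole history, so they give no efficient learner at long horizons.

Tagor et al. (2026) address this by adjusting for a sliding window. They require every confounded component, together with its parents, to span a bounded number of timesteps. A wind that persists violates this requirement, as does an expert with a hidden intention. They suggest attention or learned history compression for such cases. This leaves the basic question open: *for which causal diagrams can imitation be made to scale, by any method?*

We give an exact answer. Hidden memory in the environment is harmless by itself, and so is hidden memory in the expert. Together they can compute the same pseudorandom value. A computationally bounded learner cannot tell this value from an unobserved confounder, although the diagram contains no such confounder. Our criterion adds one rule to the usual graphical reasoning to account for this effect, and we prove that no further rule is needed.

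Our contributions are a trichotomy with a polynomial-time test (Theorem 1), an algorithm for the whole tractable class (Theorem 2), and a lower bound for every diagram outside that class (Theorem 3). Appendix A reviews earlier work and credits the techniques we borrow. All proofs are in Appendix B.

**Notations.** Capital letters denote variables and bold letters denote sets. $V_t$ is the node of variable $V$ in time slice $t$. Lowercase letters such as $u,v,w,x$ denote nodes, and $t(v)$ is the slice of $v$. A set of variables is identified with the set of all their nodes. $P$ is the distribution under the expert, and $\mathrm{TV}$ is total variation distance.

## 2 The Challenge of Imitation under Long-Range Confounding

**Definition 1 (Template).** A template is an ordered list of $m$ variables, each latent or observed, with some observed variables marked as actions. It has edges $V_{t-j}\to V'_t$ with lags $0\le j\le \ell$, and edges of lag zero follow the list order. A bidirected edge abbreviates a latent variable with two children. Unrolling over $t\in\mathbb Z$ gives the graph $\mathcal G_\infty$, whose nodes are ordered ($\prec$) by slice and then by list position. The diagram $\mathcal G_H$ consists of slices $1,\dots,H$ and an unobserved reward $Y\in[0,1]$, which we place in slice $H+1$.

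A *model* is a structural causal model on $\mathcal G_H$ with independent noise at each node. The mechanisms of the actions constitute the expert. Observed variables take at most $d$ values, and latent variables are unrestricted. Mechanisms may differ between slices, as in Jahn et al. (2025). For finite alphabets this amounts to fixed structural functions with time-dependent noise distributions.

A *policy* is any randomized procedure, with unrestricted memory, that chooses each action from the observed values preceding it.

**Definition 2 (Scalability).** A template is *scalable* if some learner, given demonstrations from any model, outputs a policy whose expected reward is at least $\mathbb E[Y]-\varepsilon$, with both learner and policy running in time $\mathrm{poly}(H,d,1/\varepsilon)$.

A non-action node $u$ *feeds* $v$ if there is a directed path from $u$ to $v$, possibly of length zero, with no action in its interior.

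**Assumption 1 (Persistent state).** There is an observed non-action variable $S$ with the edge $S_{t-1}\to S_t$. Call the nodes that feed $S$ the *plant*. The parents of $Y$ include $S_H$, and each of them is, in $\mathcal G_\infty$, a parent of a plant node after slice $H$.

In words, the reward depends on the state in which the plant is left. Requiring $S$ to be observed loses no generality (Appendix B.1). Cumulative and trajectory-level rewards are therefore covered by taking $S$ to be a latent running return. From now on we delete all variables with no directed path to $S$, since they cannot affect $Y$.

**Definition 3 (Districts and chains).** A *latent path* is a directed path whose interior nodes are latent. For $u,v$ observed or equal to $Y$, write $u\Rightarrow v$ if there is a latent path from $u$ to $v$. Write $u\leftrightarrow v$ if $u\neq v$ and some latent node has latent paths to both. The *districts*, or C-components, of a set of such nodes are its connected components under $\leftrightarrow$. A *chain* is an infinite district of the set of all observed nodes of $\mathcal G_\infty$.

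If the bounded-influence assumption of Tagor et al. holds with one window at all horizons, there is no chain. We allow any number of chains.

**Assumption 2 (Coupling).** For any two chains, some non-action node feeds a node of each.

This holds whenever $S$ feeds every observed variable, as in ordinary feedback control. We use it only for computational hardness.

**Example 1 (Wind and intention).** Start from $S_t\to X_t\to S_{t+1}$, $S_t\to S_{t+1}$ and $S_H\to Y$, where $X$ is the action. A *wind* is a latent $U$ with $U_{t-1}\to U_t\to S_t$, and it makes $\{S_t\}$ a chain. An *intention* is a latent $G$ with $G_{t-1}\to G_t\to X_t$, and it makes $\{X_t\}$ a chain.

With wind, intention, or both, the expert is imitable and bounded influence fails. Earlier criteria therefore do not separate the three cases. We will see that the first two are scalable and the third is not. ∎

### 2.1 The Audit Criterion

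Informally, a variable is audited if the reward can be made to check its true value whatever the imitator does. An audited action is fatal, because the reward can then check what the expert would have played.

**Definition 4 (Audited sets).** For a set $\mathbf A$ of observed variables, let $\mathbf X(\mathbf A)$ be the set of actions $x$ with $x\Rightarrow a$ for some $a\in\mathbf A$. The following rules are read in $\mathcal G_\infty$, and adding a node adds its variable.

- **(R1)** If $v\Rightarrow a$ for some $a\in\mathbf A$ and $v$ is not an action, add $v$.
- **(R2)** If $v$ has a directed path, possibly of length zero, to some $x\in\mathbf X(\mathbf A)$, and there is a walk $v\leftrightarrow c_1\leftrightarrow\cdots\leftrightarrow c_j$ with all $c_i\in\mathbf A$ and $c_j\succ x$, add $v$.
- **(R3)** If $\mathbf A$ contains a chain, add every chain.

Let $\mathbf A_0$ be the closure of $\{S\}$ under R1 and R2, and let $\mathbf A_1$ be its closure under all three rules.

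R1 and R2 adapt the reasoning behind the FindOX algorithm of Kumor et al. (2021). R3 is new and has no information-theoretic justification. It rests on the following standard assumption (Blum et al., 1993).

**Assumption 3 (Learning parity with noise, LPN).** Fix any $\eta\in(0,1/2)$ and let $s\in\mathbb F_2^n$ be uniform. No polynomial-time algorithm distinguishes samples $(\xi,\langle s,\xi\rangle+e)$, with $\xi$ uniform and $e\sim\mathrm{Bern}(\eta)$, from uniform samples with non-negligible advantage.

**Theorem 1 (Trichotomy).** *For a template satisfying Assumptions 1 and 2, exactly one of the following cases holds. The case can be determined in time $\mathrm{poly}(m,\ell)$.*

**(a) Scalable.** *$\mathbf A_1$ contains no action. Then Algorithm 1 matches $\mathbb E[Y]$ to expected error $\varepsilon$ in polynomial time, using $\lceil(mH/\varepsilon)^2d^{2m^2\ell}\rceil$ demonstrations and no interaction.*

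**(b) Hard.** *$\mathbf A_1$ contains an action and $\mathbf A_0$ does not. Then in every model some policy determined by the observational distribution matches the expert exactly. Under LPN, the template is not scalable.*

**(c) Impossible.** *$\mathbf A_0$ contains an action. Then for every $\delta>0$ and all large $H$ there is a model in which the expert earns $1$ and every policy earns at most $\delta$.*

In Example 1, $\mathbf A_0=\{S\}$. With only wind, R3 adds nothing. With only an intention, R3 does not apply. With both, R3 adds $X$ and the template is hard. If the expert feels the wind ($U_t\to X_t$), then R2 adds $X$ and imitation is impossible.

**Example 2 (Counting chains is not enough).** Take the wind template and add a sensor $Z$ with correlated noise: $S_t\to Z_t\to X_t$ and $Z_{t-1}\leftrightarrow Z_t$. There are two chains, but $\mathbf A_1=\{S,Z\}$ and the template is scalable.

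Now add an observed $Q$ with $X_{t-1}\leftrightarrow Q_t$ and $Q_t\to Z_t$. We still have $\mathbf A_0=\{S\}$. However, R3 adds $Z$, then R1 adds $Q$, and then R2 adds $X$. The template is hard, although every action lies in a district of two nodes. ∎

## 3 Scalable Imitation without Bounded Confounding

Suppose $\mathbf A=\mathbf A_1$ contains no action. Every observed $v\notin\mathbf A$ then has a directed path, possibly of length zero, to $\mathbf X(\mathbf A)$ (Lemma 2). Let $\mathrm{due}(v)$ be the earliest node of $\mathbf X(\mathbf A)$ that it reaches.

**Algorithm 1 (Audited cloning).**

1. Set $k=m\ell$. Let $\mathbf K$ be the nodes of $\mathbf A\cup\mathbf X(\mathbf A)$ in $\mathcal G_H$, in time order.
2. If $\mathbf A$ contains no chain, leave $\mathbf K$ as it is (*marginal mode*).
3. Otherwise (*simulation mode*), add every other observed node $v$ of $\mathcal G_H$ whose $\mathrm{due}(v)$ lies in $\mathcal G_H$. Place $v$ immediately before $\mathrm{due}(v)$, keeping time order among nodes with the same due action.
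4. Call the resulting order $\prec'$, and let $\mathbf W_v=\{u\in\mathbf K: u\prec' v,\ t(u)\ge t(v)-k\}$. For each $v\in\mathbf K\setminus\mathbf A$, fit a kernel $\hat\pi_v$ to $P(v\mid\mathbf W_v)$.
5. To act, go through $\mathbf K$ in the order $\prec'$. Read the nodes of $\mathbf A$ from the environment, and sample every other node from $\hat\pi_v$. Play the samples of $\mathbf X(\mathbf A)$ and keep the other samples in memory. Give all remaining actions a default value.

The two modes work for different reasons. In marginal mode the expert may have unbounded hidden memory. The imitator does not reproduce the law of the trajectory, but it does reproduce the law of each window.

In simulation mode the environment may have unbounded hidden memory, and the imitator never models it. The imitator replaces each unaudited observation by its own simulated copy. This repairs observations that would otherwise be spoiled by their confounding with earlier actions.

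**Theorem 2 (Reduction to supervised learning).** *Suppose Assumption 1 holds and $\mathbf A_1$ contains no action. For every model and all kernels $\hat\pi_v$,*
$$\big|\mathbb E[Y\mid do(\hat\pi)]-\mathbb E[Y]\big|\le\sum_{v\in\mathbf K\setminus\mathbf A}\mathbb E_P\Big[\mathrm{TV}\big(\hat\pi_v(\cdot\mid\mathbf W_v),\,P(v\mid\mathbf W_v)\big)\Big],$$
*and each $\mathbf W_v$ has fewer than $2m^2\ell$ nodes.*

The errors on the right are measured on expert data, and the inequality does not involve $d$. Any conditional density estimator can therefore be used in step 4.

**Example 3 (Scalable, but with no valid window).** Add to the wind template an observed variable $B$ with $B_{t-1}\to B_t$, $S_{t-1}\to B_t$, $B_t\to X_t$ and $X_{t-1}\leftrightarrow B_t$. Then $\mathbf A_1=\{S\}$, so the template is scalable.

Let $b,\xi,U$ be independent uniform bits, where $U$ is a constant wind and $\xi$ is drawn and displayed only by $S_2$. The expert plays $X_1=b$, and confounding gives $B_2=b$. From slice 3 on, $B_t=b\oplus\xi$. The expert plays $0$ at times $2,\dots,H-2$ and then plays $X_{H-1}=B_{H-1}$. The state carries the bit $X_1\oplus\xi\oplus U$ and records whether the intermediate actions were all $0$. The reward is $1$ if they were and $X_{H-1}\oplus U$ equals the carried bit.

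The expert earns $1$. An imitator must play $X_{H-1}=X_1\oplus\xi$. If it has played zeros and reads only slices from 3 on, its inputs are $b\oplus\xi$ and $X_1\oplus\xi\oplus U$. This pair is independent of $X_1\oplus\xi$, so every sliding-window policy earns at most $1/2$ once $H$ is large. Algorithm 1 succeeds by simulating $B$. ∎

## 4 Hardness of the Remaining Diagrams

**Theorem 3 (Lower bound).** *Suppose Assumption 1 holds and $\mathbf A_1$ contains an action. Let $\delta>0$. There is a constant $d$ such that the following hold for all large $H$, with every variable, latent or observed, taking at most $d$ values.*

*(i) If $\mathbf A_0$ contains an action, there is a model with $\mathbb E[Y]=1$ in which every policy earns at most $\delta$.*

*(ii) Otherwise, under Assumptions 2 and 3, there are models indexed by a secret $s$ of $O(H)$ bits, each with $\mathbb E[Y]\ge1-\delta$, on which every polynomial-time learner earns at most $\delta+o(1)$ on average over $s$. The learner may know everything except $s$. It may also run training episodes in which it chooses the actions, sees the expert's proposed action at every step, and sees $Y$.*

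Part (ii) applies to every policy architecture, including recurrent networks and transformers. It covers adversarial imitation, inverse reinforcement learning and DAgger-style supervision.

For intuition, consider wind and intention together. The state emits random bits. Each of the two chains computes the same noisy parity of these bits and spreads the result over the episode using one-time pads. The reward checks that the two results agree. To an efficient learner, the parity looks like a fresh latent variable that points into both chains. The work in the proof is to carry this out in an arbitrary template, where the values to be checked may reach the reward only through actions that the imitator controls.

## 5 Conclusion

For the templates considered here, and under LPN, causal imitation scales exactly when the audit rules never reach an action. Bounded confounding is not necessary, and sliding windows do not cover all tractable diagrams. Learned history compression may help on particular models, but it cannot give an efficient guarantee on any of these diagrams that Algorithm 1 misses. Going further requires assumptions on the mechanisms. Appendix C states the limits of the result.

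# Supplementary Materials

## A Related Work

**Causal imitation learning.** The closest results are those of Kumor et al. (2021) and Tagor et al. (2026). Kumor et al. characterize imitability on a finite diagram. The boundary of case (c) is a template version of their theorem, here with a gap of $1-\delta$. What is new is the boundary between cases (a) and (b), together with the algorithm and the lower bound on its two sides. Our proofs do not use the theorems of either paper.

Jamshidi et al. (2023) show that *deciding* imitability is NP-hard under context-specific independence. In our setting deciding is easy and *learning* can be hard. Swamy et al. (2022) handle correlated action noise with instrumental variables. Li et al. (2026) characterize the memory needed to reproduce a given expert, without a learning guarantee. Jahn et al. (2025) study the identification of causal effects on time-homogeneous diagrams.

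**Computational lower bounds.** Kearns et al. (1994) and Mossel and Roch (2005) embed noisy parity in probabilistic automata and hidden Markov models. This alone does not make imitation hard. With a single chain, the demonstrations in Example 1 can already contain a noisy parity, yet imitation is easy. Golowich et al. (2024) and Rohatgi et al. (2025) derive lower bounds from LPN for exploration and for misspecified imitation. Those results construct hard families and do not classify diagrams.

**Borrowed techniques.** Marginal mode uses the marginal-matching argument of Derman and Strauch (1966). The factorization in Appendix B.2 follows Tian and Pearl (2002). Pads along confounded paths appear in Kumor et al. (2021), and van Merwijk et al. (2022) force later decisions to relay information. Our authentication tag is the manipulation-detection code of Cramer et al. (2008). Answering a random challenge with a noisy parity is the idea of Hopper and Blum (2001).

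## B Proofs

### B.1 Structure of Templates

Call a set $\mathbf A$ of observed variables *stable* if it contains $S$, contains no action, and is closed under R1 and R2. Recall that $k=m\ell$.

**Lemma 1.** *Let $\mathbf D$ be a district in $\mathcal G_\infty$ of a set of observed variables. Either $\mathbf D$ is invariant under a shift by some $p\ge1$ slices, or $\mathbf D$ is finite. In the finite case, all nodes and $\Rightarrow$-parents of $\mathbf D$ lie within $k$ slices of each node of $\mathbf D$.*

*Proof.* Let $\tilde{\mathbf D}$ consist of $\mathbf D$ and the latent nodes that have a latent path into $\mathbf D$. This set is connected in $\mathcal G_\infty$. Suppose it contains $V_t$ and $V_{t+p}$ for some $V$ and some $p\geq 1$. Then the districts $\mathbf D$ and $\mathbf D+p$ share a node, or receive latent paths from a common latent node, so they are equal. Otherwise $|\tilde{\mathbf D}|\le m$. Each $\Rightarrow$-parent of $\mathbf D$ is a parent of a node of $\tilde{\mathbf D}$, and each edge spans at most $\ell$ slices. ∎

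**Lemma 2.** *Let $\mathbf A$ be stable.*

1. *For each observed $v\notin\mathbf A$, $\mathrm{due}(v)$ exists and lies at most $(m-1)\ell$ slices after $v$.*
2. *Every infinite district of $\mathbf A$ is a chain.*
3. *If $v\Rightarrow Y$, then $v\Rightarrow w'$ for some $w'\in\mathbf A$ after slice $H$. The same holds with $\leftrightarrow$ in place of $\Rightarrow$.*

*Proof.* (1) On a directed path from $v$ to $S$, consider the observed node just before the first node of $\mathbf A$. By R1 it is an action, so it lies in $\mathbf X(\mathbf A)$. A shortest path from $v$ to $\mathbf X(\mathbf A)$ repeats no variable.

(2) By Lemma 1 the district has nodes arbitrarily late. If some $v\notin\mathbf A$ were joined to it by $\leftrightarrow$, then R2 would apply with $x=\mathrm{due}(v)$.

(3) A parent of $Y$ points to a plant node after slice $H$. Follow an action-free path from that plant node to $S$, and let $w'$ be the first observed node on it. By R1, $w'\in\mathbf A$. So any latent path into $Y$ can be redirected into such a $w'$. ∎

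**A latent persistent state.** If $S$ is latent, append an observed $S'$ with parents $S_t$ and $S'_{t-1}$, add $S'_H\to Y$, and apply our results with $S'$ as the persistent state. Every old model is a new model with $S'$ constant, so upper bounds transfer. Every new model becomes an old one by storing $S'$ inside $S$. This only hides information from the learner, so lower bounds transfer too.

### B.2 Proof of Theorem 2

**Setup.** Replacing $Y$ by a Bernoulli variable with mean $Y$, we assume $Y$ is binary. We put it last in $\prec'$. Steps 1 and 2 hold for any stable $\mathbf A$ and either construction of $(\mathbf K,\prec')$. An *execution* is step 5 of Algorithm 1 run with arbitrary kernels on earlier nodes of $\mathbf K$.

**Step 1: The order respects causation.** By R1 and Lemma 2(3), all $\Rightarrow$-parents of $\mathbf A\cup\{Y\}$ lie in $\mathbf A\cup\mathbf X(\mathbf A)$. An execution therefore gives $(\mathbf K,Y)$ the same law as replacing the mechanisms of $\mathbf K\setminus\mathbf A$ by the kernels.

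In simulation mode we claim that $u\Rightarrow v$ and $v\in\mathbf K$ imply $u\in\mathbf K$ and $u\prec'v$. If $v\in\mathbf A$, neither node is moved. If $u\in\mathbf A$ and $v\notin\mathbf A$, then $u\prec v\preceq\mathrm{due}(v)$. If neither is in $\mathbf A$, then $\mathrm{due}(u)\preceq\mathrm{due}(v)$, and ties follow time order. This proves the claim. So in both modes, directed paths between nodes of $\mathbf K$ go forward in $\prec'$.

**Step 2: Audited nodes have invariant conditionals.** For $w\in\mathbf A\cup\{Y\}$, let $\mathbf D(w)$ be the district of $w$ in $\mathcal G_H$ among the nodes of $\mathbf A\cup\{Y\}$ up to $w$. We show that the conditional law of $w$ given the earlier nodes of $\mathbf K$ is one kernel $\varphi_w$, under the expert and under every execution. We also show that $\varphi_w$ reads only $\mathbf D(w)$ and its $\Rightarrow$-parents.

For $z\in\mathbf K\cup\{Y\}$, let $\Lambda(z)$ consist of $z$ and the nodes outside $\mathbf K$ that reach $z$ by a directed path with interior outside $\mathbf K$. Under the expert, $z$ is a function of earlier nodes of $\mathbf K$ and the noises of $\Lambda(z)$. In an execution the same holds for $z\in\mathbf A\cup\{Y\}$, while the other nodes of $\mathbf K$ use fresh coins. For $z\in\mathbf A\cup\{Y\}$, the set $\Lambda(z)\setminus\{z\}$ is latent by Step 1.

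We claim that $\Lambda(z)\cap\Lambda(c)=\varnothing$ whenever $c\in\mathbf D(w)$, $z\notin\mathbf D(w)$ and $z\prec'w$. Suppose $u$ is a common element. Then $u$ is latent, and there are two cases.

- If $z\in\mathbf A$, then $z\leftrightarrow c$. So $z\in\mathbf D(w)$, a contradiction.
- If $z\notin\mathbf A$, let $v$ be the first observed node on the path from $u$ to $z$. Then $v\notin\mathbf A$ and $v\leftrightarrow c$. Also $v$ has a directed path to $\mathrm{due}(z)$, and $\mathrm{due}(z)\prec w$ because $z\prec' w$. Extend $v\leftrightarrow c$ by a path inside $\mathbf D(w)$ to $w$. If $w=Y$, redirect the last edge using Lemma 2(3). Now R2 puts $v$ in $\mathbf A$, a contradiction.

The probability that the nodes up to $w$ take given values therefore factors as $\Phi_w\Psi$. Here $\Phi_w$ is the probability that the mechanisms of $\mathbf D(w)$ produce their given values when their $\Rightarrow$-parents are held at theirs. The factor $\Psi$ does not involve the value of $w$. Normalizing $\Phi_w$ over the value of $w$ gives $\varphi_w$.

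In simulation mode, $\Lambda(z)\setminus\{z\}$ is latent for every $z\in\mathbf K$, by Step 1. The same factorization then applies under the expert to any $v\in\mathbf K$, using its district among the nodes of $\mathbf K$ up to $v$. Hence the expert's conditional of $v$ reads only earlier nodes that belong to, or are $\Rightarrow$-parents of, the district of $v$ among all observed nodes.

**Step 3: Exact kernels reproduce every window.** Now let $\mathbf A=\mathbf A_1$ and $\pi^*_v=P(v\mid\mathbf W_v)$. We show that $Y$ and each $\mathbf W_v$ have the same law under $\pi^*$ as under the expert.

In simulation mode, $\mathbf A$ contains every chain, by R3. Each $v\notin\mathbf A$ thus lies in a finite district. By Lemma 1 and Step 2, $\pi^*_v$ is the expert's conditional of $v$ given *all* earlier nodes of $\mathbf K$. The remaining conditionals are the $\varphi_w$. So the joint laws of $(\mathbf K,Y)$ agree.

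In marginal mode, every district of $\mathbf A$ is finite, by Lemma 2(2). Define $\mathbf W_w$ for all $w\in\mathbf K\cup\{Y\}$ as in the algorithm. By Lemmas 1 and 2(3), $\varphi_w$ reads only $\mathbf W_w$. Hence every node has the same conditional law given its window under $\pi^*$ and under the expert. This follows from Step 2 for $\mathbf A\cup\{Y\}$, and from the definition of $\pi^*$ for actions. If $w^+$ is the successor of $w$, then $\mathbf W_{w^+}\subseteq\mathbf W_w\cup\{w\}$. By induction along the order, the law of $(\mathbf W_w,w)$ agrees for every $w$, including $Y$.

**Step 4: Estimation error.** Run $\pi^*$ and $\hat\pi$ with the same environment noise, coupling their samples maximally until they first differ. The first difference occurs at $v$ with probability at most $\mathbb E_{\pi^*}[\mathrm{TV}(\hat\pi_v,\pi^*_v)]$. By Step 3 this expectation may be taken under $P$. Summing over $v$ gives the inequality.

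By Lemma 2(1), $\mathbf W_v\cup\{v\}$ lies in slices $t(v)-m\ell$ through $t(v)+(m-1)\ell$. It therefore has at most $2m^2\ell$ nodes. ∎

### B.3 Proof of Theorem 3

**Setup and notation.** Build $\mathbf A_1$ from $\{S\}$ one variable at a time, exhausting R1 and R2 before the first use of R3. Stop at the first action $X^*$. The *rank* of a variable is its position in this list. For each variable, fix one instance of the rule that added it, and use shifts of that instance for all its nodes.

In case (i), R3 is never used. In case (ii), $\mathbf A_0\ne\mathbf A_1$, so $\mathbf A_0$ contains a chain. Fix one such chain $\mathbf C'$.

Let $\mathbb F$ be the field with $q=2^r\ge2m/\delta$ elements. The value of each node will be a tuple of *registers* in $\mathbb F$. To *wire* a value along a directed path, give each interior node a fresh register that copies the previous one. The last node reads the value, and stores it only where we say so. The expert computes its registers like any other node. An imitator chooses all registers of all actions, so it can tamper with wires that pass through actions.

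For a key $\kappa=(\kappa_1,\kappa_2)\in\mathbb F^2$ and a message $\mu\in\mathbb F$, define the tag
$$h_\kappa(\mu)=\kappa_1^3+\kappa_1\mu+\kappa_2 .$$

**Step 1: Key gadgets.** A gadget gives a node $v$ a key, which $v$ reads but does not store. It gives other nodes *shares* of the key, which they store.

*Gadget for R2.* Take the walk $v=c_0\leftrightarrow c_1\leftrightarrow\cdots\leftrightarrow c_j$ from the rule. For each $1\le i\le j$, a latent node witnessing $c_{i-1}\leftrightarrow c_i$ draws a uniform pad $\omega_i\in\mathbb F^2$ and wires it to both along latent paths. Put $\omega_{j+1}=0$. The key is $\kappa=\omega_1$, and for $i\ge1$ the node $c_i$ stores $\sigma_i=\omega_i+\omega_{i+1}$.

Then $\kappa=\sum_i\sigma_i$, and $\kappa,\sigma_1,\dots,\sigma_{j-1}$ are independent and uniform. Call $\sigma_j$ the *final share*.

*Gadget for R3.* Let $\mathbf C$ be the chain of $v$. By Assumption 2, some non-action node $z$ feeds nodes $y\in\mathbf C$ and $y'\in\mathbf C'$. Let $p$ be a common period of the two chains (Lemma 1). After shifting by $p$ if necessary, $y\neq v$. For $i=1,\dots,n$, let $z_i,y_i,y_i'$ be the shifts of $z,y,y'$ by $(i-1)p$. The node $z_i$ draws a uniform bit $\xi_i$ and wires it to $y_i$ and $y'_i$ along paths with no interior action.

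Take a walk $v=c_0\leftrightarrow\cdots\leftrightarrow c_j$ in $\mathbf C$ through $y_1,\dots,y_n$. Take a walk $c'_0\leftrightarrow\cdots\leftrightarrow c'_{j'}$ in $\mathbf C'$ through $y'_1,\dots,y'_n$ that continues for a constant number of further periods, fixed in Step 2. Each walk consists of a fixed initial piece followed by consecutive $p$-shifts of one fixed piece.

Place pads $\omega_i$ and $\omega'_i$ on the two walks, with $\omega_{j+1}=\omega'_0=\omega'_{j'+1}=0$. The key is $\kappa=\omega_1$. The shares are $\sigma_i=\omega_i+\omega_{i+1}$ for $i\ge1$ and $\sigma'_i=\omega'_i+\omega'_{i+1}$ for $i\ge0$, with two changes:

- One share at $y_i$ and one share at $y'_i$ each have $\xi_is_i$ added. Here $s_1,\dots,s_n\in\mathbb F^2$ form the gadget's secret.
- Those shares at $y_1$ and $y'_1$ also have noises $e$ and $e'$ added. Each noise consists of $2r$ independent $\mathrm{Bern}(\rho)$ bits.

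With $\theta=\sum_i\xi_is_i$, we obtain
$$\kappa+\sum_i\sigma_i=\theta+e,\qquad \sum_i\sigma'_i=\theta+e'. \tag{1}$$
Given $(s,\xi,e,e')$, the pads are in bijection with the key and the shares other than $\sigma_j$ and $\sigma'_{j'}$. These values are therefore independent and uniform, and (1) determines the remaining two shares. Call $\sigma'_{j'}$ the *final share*.

**Step 2: Reports.** Let $v$ have lower rank than $X^*$. By recursion on rank, we define how $v$ *reports* one of its registers $\mu$ to $S$. The variable $S$ keeps what it receives using its self-loop. Pairs of field elements are reported one coordinate at a time. Every gadget uses fresh randomness and its own secret.

- **$v$ is a node of $S$.** Nothing is needed.
- **$v$ was added by R1.** Wire $\mu$ along $v\Rightarrow a$, store it at $a$, and report it from there.
- **$v$ was added by R2.** Build the R2 gadget, and let $v$ store $\tau=h_\kappa(\mu)$. Wire $\mu$ and $\tau$ to the action $x$ of the rule, which stores them as $\mu'$ and $\tau'$. Call $x$ the *commit node*. Wire $\mu',\tau'$ along $x\Rightarrow a$ to a node $a$ of lower rank, store them there, and report them. Report all shares.
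- **$v$ was added by R3.** Build the R3 gadget, and let $v$ store $\tau=h_\kappa(\mu)$. Wire $\mu$, $\tau$ and the shares $\sigma_i$ to $S$ along shortest directed paths, which may pass through actions. Let $\mu',\tau'$ be the message and tag that arrive, and let $\Sigma$ be the sum of the shares that arrive. The *commit node* is the node of $S$ at which the last of these values arrives. Extend the walk in $\mathbf C'$ so that it ends after the commit node. Report all shares $\sigma'_i$.

In both gadgets, the final share is stored strictly after the commit node. For each gadget, $S$ adds up all shares as it received them to form a candidate key. It checks the received tag against the received message under that key, and takes the received message as the reported value.

Finally, apply the R2 or R3 case once at a node of $X^*$, with $\mu=0$. Call this the *root* gadget. The variable $S$ keeps a flag recording whether all checks have passed, and $Y$ is this flag at $S_H$.

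**Step 3: Size, and the expert's reward.** A report from a variable added before the first use of R3 is a shift of a fixed finite construction. It occupies a bounded number of slices, after which $S$ discards its intermediate values. An R3 gadget calls only reports of this kind. So the root generates a bounded number of other reports, including a bounded number $g$ of R3 gadgets.

Each R3 gadget consists of $O(n)$ evenly spaced shifts of bounded pieces. For it, $S$ needs only a bounded number of long-lived registers, holding the message, the tag and two running sums. Hence every node has a number of registers that is bounded independently of $n$, and the construction occupies $O(n)$ slices. Choose $n=\Theta(H)$ so that it fits in $\mathcal G_H$, and make all unused nodes constant.

Under the expert every wire is faithful. By (1), all checks pass unless $e\ne e'$ in some R3 gadget, which has probability at most $4gr\rho$. Choose a constant $\rho\in(0,1/2)$ that makes this at most $\delta$. In case (i), $g=0$ and $\mathbb E[Y]=1$.

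**Step 4: No policy succeeds in the ideal model.** Define the *ideal model* by replacing $\theta$ in (1) with a fresh uniform element of $\mathbb F^2$, independently for each R3 gadget and each episode. In every gadget, the key and all shares except the final one are now independent and uniform, also given $\xi,e,e'$. We show that every policy earns at most $2m/q$ in this model.

Put $\Delta=0$ for an R2 gadget, and $\Delta=\Sigma+\sum_i\sigma_i+e+e'$ for an R3 gadget. Here $\sigma_i$ is the value prescribed in Step 1, even if it belongs to an action. Call a gadget *valid* if $h_{\kappa+\Delta}(\mu')=\tau'$, and *altered* if $\mu'\ne\mu$. If the reports called by a gadget are all correct, its candidate key is $\kappa+\Delta$, so its check passes exactly when it is valid.

Fix a non-root gadget. Condition on the following, which leaves $\kappa$ uniform:

- the policy's coins;
- all challenge bits $\xi_i$ and all noises $e,e'$;
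- the keys and shares of all other gadgets;
- this gadget's shares, except the final one.

The message $\mu$ is now fixed, since it is a share of another gadget or a copy of a value observed before $v$. Up to the commit node, observed values depend on $\kappa$ only through $\tau$. The pair $(\kappa_1,\tau)$ is uniform, so we may condition on $\tau$ as well. Then $\kappa_1$ is still uniform, while all observed values up to the commit node are fixed, and so is $\Delta=(\alpha,\beta)$. In characteristic two, validity reads
$$\alpha\kappa_1^2+(\alpha^2+\mu+\mu')\,\kappa_1+\alpha^3+\alpha\mu'+\beta=\tau+\tau'.$$
If the gadget is altered, the left side is a nonconstant polynomial in $\kappa_1$ of degree at most two. So it is valid with conditional probability at most $2/q$.

Order the gadgets of each rank by commit node, breaking ties in a fixed way. Whether a gadget is the first altered one of its rank is determined by the observed values up to its commit node. Summing over these disjoint events gives, for each rank below the root,
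$$\Pr[\text{the first altered gadget of this rank exists and is valid}]\le 2/q. \tag{2}$$
At the root, $v$ is an action, so the expert's tag is never displayed. Under the same conditioning, without $\tau$, the whole key is uniform at the commit node. Since the tag is additive in $\kappa_2$,
$$\Pr[\text{the root is valid}]=1/q. \tag{3}$$

Suppose $Y=1$ and none of the events in (2) occurs. We show by induction on rank that all reports are correct. This is immediate for $S$ and for R1. For R2 and R3, all called reports have lower rank and are correct, so every gadget of the current rank is valid. None of them can then be altered, and their reports are correct.

It follows that the root is valid. By (2) and (3), $\Pr[Y=1]\le 2m/q\le\delta$. In case (i) the ideal and real models coincide, which proves (i).

**Step 5: Reduction from LPN.** By Step 1, an episode can be simulated efficiently given one triple $(\xi,\theta+e,\theta+e')$ for each R3 gadget. Draw the key and the free shares uniformly, solve (1) for the other two shares, and run the remaining mechanisms, which do not involve $s$. No action can alter $\xi$, the key, or the prescribed shares. The simulation is therefore exact for any choice of actions, and it also produces the expert's proposals and $Y$.

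Let $\eta=\rho^2/(\rho^2+(1-\rho)^2)$. Each of the $2r$ bits of $\theta$ is a parity of $\xi$ with its own uniform secret. Given an LPN label $\lambda$ for such a parity at noise rate $\eta$, produce a pair of bits as follows:

- With probability $2\rho(1-\rho)$, output a uniformly random unequal pair.
- Otherwise, output $(\lambda,\lambda)$.

This is exactly the law of two independent $\rho$-noisy copies of the parity. If $\lambda$ is instead uniform, it is the law of two such copies of a fresh uniform bit. So LPN labels yield the real model with a uniform secret, and uniform labels yield the ideal model.

There are $2rg$ secrets, a constant number. Switch their labels from LPN to uniform one secret at a time, generating the labels of the other secrets directly. By Assumption 3, each switch is computationally undetectable.

Consider the distinguisher that simulates the learner's training, runs its policy on a fresh episode, and outputs $Y$. It runs in time $\mathrm{poly}(n)$. In the real model it accepts with probability equal to the learner's average reward. In the ideal model the test episode is independent of training, so it accepts with probability at most $\delta$ by Step 4. The learner's reward is therefore at most $\delta+o(1)$. ∎

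### B.4 Proof of Theorem 1

The cases are exclusive and exhaustive because $\mathbf A_0\subseteq\mathbf A_1$.

**Case (a).** Use empirical conditionals from $N$ demonstrations, and let $\hat P$ be the empirical law of $(\mathbf W_v,v)$. The error term of $v$ in Theorem 2 equals $\mathrm{TV}(P(\mathbf W_v)\hat\pi_v,\,P(\mathbf W_v,v))$. By the triangle inequality through $\hat P$, this is at most $2\,\mathrm{TV}(\hat P,P)$. By Cauchy–Schwarz, its expectation is at most $(d^{2m^2\ell}/N)^{1/2}$. There are at most $mH$ terms, which gives the stated $N$.

**Cases (b) and (c).** In case (b), $\mathbf A_0$ is stable. Take $\mathbf K=\mathbf A_0\cup\mathbf X(\mathbf A_0)$ in time order, and draw each action of $\mathbf K$ from the expert's conditional given all earlier nodes of $\mathbf K$. By Step 2 of Appendix B.2 and the chain rule, this reproduces $P(\mathbf K,Y)$. The lower bounds in (b) and (c) are Theorem 3.

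**Deciding the case.** At most $m$ variables are added, and we may stop at the first action. So it suffices to test each rule in polynomial time. R1 and $\mathbf X(\mathbf A)$ are reachability questions in the template. The earliest node of $\mathbf X(\mathbf A)$ reachable from $v$ is found by a shortest-path computation with lags as lengths.

The sets $\tilde{\mathbf D}$ of Lemma 1 are the components of an undirected graph. Its nodes are $\mathbf A$ and the latent nodes with a latent path into $\mathbf A$. Its edges are those edges among these nodes that leave a latent node. A search from any node either exhausts its component within $m$ nodes or meets some variable twice, in which case the district is infinite. Run on all observed variables, this search finds the variables that lie in chains. Run on $\mathbf A_0$, it decides R3 by Lemma 2(2).

For R2 at $v$, take for each latent variable its latest node with a latent path to $v$. This is another shortest-path computation. Check whether that node's component contains a node of $\mathbf A$ after the earliest action of $\mathbf X(\mathbf A)$ reachable from $v$. An infinite component always does. Earlier nodes of the same latent variable have earlier shifts of the same component, so they need not be checked. ∎

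## C Limitations

**Structural assumptions.** We do not classify templates that violate Assumption 1 or 2. Assumption 2 cannot simply be dropped from case (b). Delete $S_t\to X_t$ from the wind-and-intention template. Then $\mathbf A_1$ still contains $X$, but the expert is open-loop, and replaying the actions of one demonstration matches it in expectation.

**Worst-case guarantees.** The classification concerns all models on a known diagram. A hard diagram can have many easy models, and the exponent of $d$ in case (a) grows with the template. We assume that training and deployment share the same noise distribution.

**Scope of the hardness result.** Case (b) is conditional on LPN, while cases (a) and (c) are unconditional. The hard models store their secret in time-dependent mechanisms. The learner interacts through whole episodes, and we make no claim about learners that can reset the latent state in the middle of an episode.
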